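# A Short Convergence Proof for the Smoothing Interval Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain data are often recorded as intervals, and the smoothing interval neural network of Yang and Wu is designed to learn from such data. This paper gives a short, self-contained proof of their convergence theorem for its gradient training. The decrease of the error and the vanishing of its gradient follow from a standard descent argument, for which no formula for the gradient is needed. The convergence of the weights follows from one inequality, valid at every step in which a weight crosses a given level. No analysis of the set of accumulation points is required. The whole original range of learning rates is covered.

## 1. Introduction

A measurement known only up to a tolerance is better represented by an interval than by a number, and several authors have adapted feedforward networks to data of this kind. In [1], backpropagation was carried over to interval inputs. In [2], it was formulated in interval arithmetic. In [3], a perceptron with real weights was used to map intervals to intervals. The absolute values of the weights enter the output of such a network, so its error function need not be differentiable.

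In [4], Yang and Wu smoothed the absolute value near zero. They proved that, for bounded weights and a small learning rate, the error decreases and its gradient tends to zero. They also proved that the weights converge if no coordinate projection of the stationary set has an interior point.

Their proof, however, takes more than fifty numbered formulas. Its first half expands the change of the error into explicit terms and treats them in an eight-part lemma. Its second half shows that the accumulation points of each coordinate fill an interval, and lifts them to stationary points by nested subsequences.

General optimization theory offers a shorter route. The first half can be based on the descent lemma [5, Proposition A.24]. The second can be based on Ostrowski's theorem [6] that a bounded sequence in $\mathbb R^n$ whose steps tend to zero has a connected set of accumulation points. In [7, Theorem 3.9], this connectedness is established for gradient descent with diminishing steps. In [8], a coordinatewise argument close to that of [4] is used for stochastic gradient descent. The results of [9, 10] give convergence under analyticity or a Kurdyka–Łojasiewicz inequality, neither of which is assumed in [4].

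We keep the classical descent argument and claim no novelty for it. We dispense with the connectedness theorem, the interval lemma, and the lifting. The observation that replaces them is that, when a weight crosses a level $c$, its distance from $c$ is at most the learning rate times the norm of the gradient. A level crossed infinitely often must therefore contain a stationary point. Proving convergence through crossings is an old idea, familiar from Doob's martingale theorem [11], and a dense set of noncritical levels is used in [12, Section 3.2] to prove convergence of objective values. Here these ideas are applied to the individual weights. The proof uses only elementary calculus and the fact that a continuous function attains its minimum on a compact set.

Section 2 fixes the interval notation, and Section 3 describes the network and its training. The theorem is stated in Section 4 and proved in the appendix.

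## 2. Interval Arithmetic

We write $\langle a^C,a^R\rangle$ for the interval $[a^C-a^R,\,a^C+a^R]$. Real linear combinations of intervals satisfy

$$
\sum_i w_i\langle a_i^C,a_i^R\rangle=\Big\langle \sum_i w_ia_i^C,\ \sum_i |w_i|\,a_i^R\Big\rangle, \tag{2.1}
$$

and an increasing function acts on an interval through its two endpoints. The network below is obtained from these two rules by smoothing $|w_i|$.

## 3. Smoothing Interval Neural Network

### *3.1. Network Structure*

Fix $\mu>0$, put $\kappa=3/(2\mu)$, and let

$$
\varphi(t)=\begin{cases}|t|, & |t|\ge\mu,\\[2pt] -\dfrac{t^4}{8\mu^3}+\dfrac{3t^2}{4\mu}+\dfrac{3\mu}{8}, & |t|<\mu.\end{cases} \tag{3.1}
$$

Differentiation shows that $\varphi\in C^2(\mathbb R)$, $|\varphi'|\le1$, and $|\varphi''|\le\kappa$. On vectors, $\varphi$ acts componentwise. All norms are Euclidean.

The network has $N$ inputs, $M$ hidden neurons with activation function $f$, and one output. Its weight vector is $W=(W_0,W_1,\dots,W_M)\in\mathbb R^n$, where $n=NM+M$, $W_0\in\mathbb R^M$, and $W_1,\dots,W_M\in\mathbb R^N$. For an input with midpoints $x^C\in\mathbb R^N$ and radii $x^R\in\mathbb R^N$, the output $\langle y^C,y^R\rangle$ is computed by

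$$
\begin{gathered}
s_m^\pm=W_m\cdot x^C\pm\varphi(W_m)\cdot x^R,\qquad m=1,\dots,M,\\
h_m^C=\tfrac12\big(f(s_m^+)+f(s_m^-)\big),\qquad h_m^R=\tfrac12\big(f(s_m^+)-f(s_m^-)\big),\\
y^C=W_0\cdot h^C,\qquad y^R=\varphi(W_0)\cdot h^R.
\end{gathered} \tag{3.2}
$$

### *3.2. Gradient Algorithm*

Let $J$ samples be given, with inputs $\langle x_j^C,x_j^R\rangle$ and targets $\langle o_j^C,o_j^R\rangle$. A subscript $j$ on $h$ or $y$ refers to the $j$th sample. For a fixed $\beta\in(0,1)$, the error function is

$$
E(W)=\frac12\sum_{j=1}^J\Big(\beta\,(y_j^C-o_j^C)^2+(1-\beta)(y_j^R-o_j^R)^2\Big). \tag{3.3}
$$

Training with a constant learning rate $\eta>0$ produces the sequence

$$
W^{k+1}=W^k+\Delta W^k,\qquad \Delta W^k=-\eta\nabla E(W^k),\qquad k=0,1,\dots. \tag{3.4}
$$

## 4. Convergence Theorem

Denote the coordinates of $W$ by $w_1,\dots,w_n$. For a set $\Omega\subset\mathbb R^n$, let

$$
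\Omega_0=\{W\in\Omega:\nabla E(W)=0\},\qquad \Omega_{0,s}=\{w_s:W\in\Omega_0\}.
$$

The assumptions are as follows.

**(A1)** The functions $f$, $f'$, and $f''$ are bounded on $\mathbb R$.

**(A2)** All $W^k$ lie in a bounded closed set $\Omega$.

**(A3)** The learning rate is small: $0<\eta<2/L$ or $0<\eta<1/M_7$, with $L$ and $M_7$ as below.

**(A4)** None of the sets $\Omega_{0,1},\dots,\Omega_{0,n}$ has an interior point.

Here $L>0$ is a Lipschitz constant of $\nabla E$ on a closed ball containing $\Omega$. Its existence is proved in Lemma A.1. The number $M_7$ is the constant of [4], which written out is

$$
M_7=J\Big((1-\beta)\kappa K^2+2\kappa K^4+8K^5+\max\{K,4K^5\}+\max\{K^2,4K^6\}\Big). \tag{4.1}
$$

In this formula, $K>0$ is a common bound, over all $t,j,k$ and $*\in\{C,R\}$, for

$$
|f'(t)|,\ \ |f''(t)|,\ \ \|x_j^*\|,\ \ |o_j^*|,\ \ \|W_0^k\|,\ \ \|\varphi(W_0^k)\|,\ \ \|h_j^*(W^k)\|,\ \ |y_j^*(W^k)|. \tag{4.2}
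$$

Such a bound exists by (A1) and (A2). It is called $M_0$ in [4], where it bounds these quantities in formulas (A.3), (A.13), (A.30), (A.40), and (A.44).

**Theorem 4.1** (Yang and Wu [4, Theorem 5.1]). *Let $\{W^k\}$ be generated by (3.4) from any $W^0$. Under (A1)–(A3),*

$$
E(W^{k+1})\le E(W^k)\quad\text{for all }k, \tag{4.3}
$$

$$
\lim_{k\to\infty}\|\nabla E(W^k)\|=0. \tag{4.4}
$$

*If (A4) holds as well, then*

$$
\lim_{k\to\infty}W^k=W^*\quad\text{for some }W^*\in\Omega_0. \tag{4.5}
$$

*Remark 4.2.* Our wording makes two points of [4] explicit. First, the "bounded region" $\Omega$ must be understood as closed. The original proof uses this when it places an accumulation point in $\Omega_0$, and we use it only for (4.5). Second, the original (A3) refers to [4, (A.10)], whereas the condition actually imposed on $\eta$ is [4, (A.47)], namely $0<\eta<1/M_7$.

The theorem is false without these readings. Take $N=M=J=1$ and $f(t)=1/(1+e^{-t})$, with input and target $\langle0,0\rangle$. Then $E=\beta W_0^2/8$, and $W^0=(1,0)$ gives $W^k=((1-\eta\beta/4)^k,0)$. For small $\eta$ this sequence stays in the open region $(0,2)\times(-1,1)$, which contains no stationary point. For $\eta=8/\beta$ it satisfies [4, (A.10)] but not (4.4).

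## Appendix

The proof of the theorem starts from the inequality

$$
E(W^{k+1})\le E(W^k)+\nabla E(W^k)\cdot\Delta W^k+\Lambda\|\Delta W^k\|^2. \tag{A.1}
$$

The two lemmas below are independent ways of obtaining it. Lemma A.1 suffices to prove the theorem for all sufficiently small learning rates. Lemma A.2 is needed only to recover the particular threshold $1/M_7$.

**Lemma A.1.** *Under (A1), $\nabla E$ is Lipschitz on every closed ball. If (A2) also holds, then (A.1) is valid with $\Lambda=L/2$.*

*Proof.* Fix a closed ball $B$, and consider the class of $C^1$ functions on $\mathbb R^n$ whose gradients are Lipschitz on $B$. These functions and their gradients are bounded and Lipschitz on $B$. Also, $f'$ and $\varphi'$ are bounded and Lipschitz on $\mathbb R$. Since a product of bounded Lipschitz functions is Lipschitz, the rules

$$
\nabla(uv)=u\nabla v+v\nabla u,\qquad \nabla(g\circ u)=g'(u)\nabla u
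$$

show that the class is closed under products and under composition with $g=f$ or $g=\varphi$. It is also a vector space containing the affine functions. By (3.2) and (3.3), it contains $E$.

If $B\supset\Omega$, the segment from $W^k$ to $W^{k+1}$ lies in $B$. Hence $E(W^{k+1})-E(W^k)-\nabla E(W^k)\cdot\Delta W^k$ equals

$$
\int_0^1\big(\nabla E(W^k+t\Delta W^k)-\nabla E(W^k)\big)\cdot\Delta W^k\,dt\le\frac L2\|\Delta W^k\|^2.\qquad\square
$$

**Lemma A.2.** *Under (A1) and (A2), inequality (A.1) is valid with $\Lambda=M_7$.*

*Proof.* Fix $k$. For a scalar or vector function $u$ of the weights, put $\Delta u=u(W^{k+1})-u(W^k)$ and $r(u)=\Delta u-Du(W^k)\Delta W^k$. Functions of the weights written without an argument are evaluated at $W^k$. Taylor's formula for a twice differentiable $g$, and expansion of a product, give

$$
\begin{aligned}
r(g\circ u)&=g'(u)\,r(u)+\tfrac12g''(\xi)(\Delta u)^2\quad\text{for some }\xi,\\
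r(a\cdot h)&=r(a)\cdot h+a\cdot r(h)+\Delta a\cdot\Delta h.
\end{aligned} \tag{A.2}
$$

Write $d_m=\|\Delta W_m^k\|$, $q=(d_1^2+\dots+d_M^2)^{1/2}$, and $d^2=d_0^2+q^2=\|\Delta W^k\|^2$. Fix a sample and one of its two outputs $y=a\cdot h$, with target $o$. For the midpoint, $a=W_0$ and we set $\varepsilon=0$. For the radius, $a=\varphi(W_0)$ and we set $\varepsilon=1$.

We follow the three lines of (3.2), using the bounds (4.2). The left column below comes from the mean value theorem and $\Delta y=\Delta a\cdot h(W^{k+1})+a\cdot\Delta h$. The right column comes from (A.2).

$$
\begin{aligned}
|\Delta s_m^\pm|&\le2Kd_m, & |r(s_m^\pm)|&\le\tfrac12\kappa Kd_m^2,\\
|\Delta h_m|&\le2K^2d_m, & |r(h_m)|&\le\big(\tfrac12\kappa K^2+2K^3\big)d_m^2,\\
|\Delta y|&\le Kd_0+2K^3q,\quad & |r(y)|&\le\tfrac12\varepsilon\kappa Kd_0^2+\big(\tfrac12\kappa K^3+2K^4\big)q^2+2K^2d_0q.
\end{aligned}
$$

Now $r\big(\tfrac12(y-o)^2\big)=(y-o)\,r(y)+\tfrac12(\Delta y)^2$. We have $|y-o|\le2K$ and $2d_0q\le d^2$, and the Cauchy–Schwarz inequality gives $(\Delta y)^2\le(K^2+4K^6)d^2$. Summing as in (3.3), we obtain

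$$
r(E)\le J\Big((1-\beta)\kappa K^2+\kappa K^4+4K^5+2K^3+\tfrac12(K^2+4K^6)\Big)d^2\le M_7d^2.
$$

The last step is a termwise comparison with (4.1), in which $2K^3=\sqrt{K\cdot4K^5}\le\max\{K,4K^5\}$. $\square$

*Proof of Theorem 4.1.* By (A3) and the corresponding lemma, (A.1) holds with a constant $\Lambda$ such that $\gamma=\eta(1-\Lambda\eta)>0$. Substituting (3.4) gives

$$
\gamma\|\nabla E(W^k)\|^2\le E(W^k)-E(W^{k+1}). \tag{A.3}
$$

This proves (4.3). Since $E\ge0$, summation yields $\gamma\sum_k\|\nabla E(W^k)\|^2\le E(W^0)$, which proves (4.4).

Now assume (A4), fix a coordinate $s$, and consider any $c$ with $\liminf_k w_s^k<c<\limsup_k w_s^k$. Then $w_s^k\le c<w_s^{k+1}$ for infinitely many $k$. At each such step $|w_s^k-c|\le\|\Delta W^k\|$, so

$$
|w_s^k-c|+\|\nabla E(W^k)\|\le(1+\eta)\|\nabla E(W^k)\|. \tag{A.4}
$$

The right side tends to zero by (4.4). Hence the continuous function $|w_s-c|+\|\nabla E(W)\|$ has minimum zero on the compact set $\Omega$, which says exactly that $c\in\Omega_{0,s}$.

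Thus the open interval $(\liminf_k w_s^k,\ \limsup_k w_s^k)$ is contained in $\Omega_{0,s}$, and by (A4) it is empty. Every coordinate of the bounded sequence $\{W^k\}$ therefore converges. The limit $W^*$ lies in the closed set $\Omega$, and $\nabla E(W^*)=0$ by (4.4) and continuity. This proves (4.5). $\square$
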